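\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}

\title{A short proof of the global error bound for the extended
horizontal linear complementarity problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Wu recently proved a two-sided global error bound for the extended
horizontal linear complementarity problem (EHLCP) under the column
W-property. Their proof uses a long case analysis, a calculation with
max-min identities, and the unique solvability theorem of Sznajder and
Gowda. We prove the same bound, with the same constants and in any norm, by:
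\begin{itemize}
\item reading their change of variables off a list of the feasible points;
\item linearizing the residual with the sole observation that the unknowns
are nondecreasing functions of their sum;
\item finding the solution as a point where the residual is shortest.
\end{itemize}
No result on complementarity problems is assumed. Unique solvability is
proved along the way, and the convergence theorem for the max-min
iterative method follows.
\end{abstract}

\section{Introduction}

Let $H=(M,H_1,\ldots,H_m)$, $m\geq1$, be a block matrix with blocks in
$\R^{n\times n}$, and let $d=(q,d_1,\ldots,d_{m-1})$ be a block vector with
blocks in $\R^n$ and all $d_i>0$. The extended horizontal linear
complementarity problem EHLCP$(H,d)$ asks for $w,x_1,\ldots,x_m\in\R^n$ with
\begin{subequations}
\begin{align}
&Mw=q+\sum_{i=1}^m H_ix_i, \label{ea}\\
&w,x_1,\ldots,x_m\geq0,\qquad w^Tx_1=0, \label{eb}\\
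&x_i\leq d_i,\qquad (d_i-x_i)^Tx_{i+1}=0\qquad(1\leq i<m). \label{ec}
\end{align}
\end{subequations}
Two familiar problems are special cases:
\begin{itemize}
\item $m=1$ gives the horizontal linear complementarity problem;
\item $m=1$ with $H_1=I$ gives the linear complementarity problem (LCP).
\end{itemize}

By a theorem of Sznajder and Gowda \cite{SG}, the column W-property of $H$
characterizes unique solvability for all $d$; for earlier work see Kaneko
\cite{Kaneko}. Existence of a solution can be obtained from topological
degree, as in Yadav and Palpandi \cite{YP}, or from homeomorphism theorems
for piecewise affine maps \cite{KL,Scholtes}.

Global error bounds for the LCP with a P-matrix $M$ were given by Mathias
and Pang \cite{MP} and sharpened by Chen and Xiang \cite{CX}. The latter
wrote the residual as a matrix times the error, and obtained
\[
\|x-x^*\|_p\leq\max_{D}\|(I-D+DM)^{-1}\|_p\,\|\min\{x,Mx-q\}\|_p ,
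\]
where $x^*$ is the solution and $D$ runs over the diagonal matrices with
entries in $[0,1]$. Wu and Wang \cite{WW} applied this approach to the
extended vertical LCP, and Zamani and Hlad\'{\i}k \cite{ZH} to absolute
value equations.

For the EHLCP, Li and Wu \cite{LW} expressed all the unknowns through one
vector $y$, so that the problem becomes a piecewise linear system $r(y)=0$.
Their error bound \cite[Theorem 4.1]{LW} states that, under the column
W-property, the solution $y^*$ satisfies
\begin{equation}\label{bound}
\underline{\alpha}(H)^{-1}\|r(y)\|\leq\|y-y^*\|
\leq\overline{\alpha}(H)\|r(y)\|\qquad(y\in\R^n),
\end{equation}
with the constants defined in \eqref{const} below. Their proof, the only
one we know of, has three parts. The change of variables is verified
through nested cases and inductions (their Lemma 2.1). The residual is
linearized by splitting it into positive parts, comparing their slopes and
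summing by parts (their Lemmas 3.1 and 3.2). Finally, the nonsingularity of
the resulting matrix and the existence of $y^*$ are quoted from \cite{SG}.

We keep the variable $y$, in which \eqref{bound} is stated, and the
linearization principle of Chen and Xiang. Each of the three parts is
replaced by a few lines:
\begin{itemize}
\item \textbf{Change of variables.} Once $-w$ is treated as a zeroth
unknown, all constraints have one form and their solutions can be listed.
The list gives both directions of the equivalence.
\item \textbf{Linearization.} Nondecreasing functions that add up to the
identity have nonnegative difference quotients that add up to one. No
max-min identity is needed.
\item \textbf{Solvability.} Nonsingularity is the standard expansion of a
determinant by columns. A residual of least length is orthogonal to all
columns of a nonsingular matrix, and so is zero. This removes the appeal to
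\cite{SG}, and uses no degree theory, fixed-point theorem or pivoting.
\end{itemize}

Section 2 treats the change of variables. Section 3 proves \eqref{bound}
and then shows that its constants cannot be improved. Section 4 recovers
the convergence theorem of \cite{LW}, and Section 5 concludes.

We now fix the notation. Put
\[
H_0=M,\qquad x_0=-w,\qquad d_0=0,\qquad
s_i=d_0+\cdots+d_{i-1}\quad(0\leq i\leq m),
\]
so that $s_0=s_1=0$. Inequalities, $\max$, $\min$ and $|\cdot|$ act
entrywise, $(u)_j$ is the $j$th entry of $u$, $e_j$ is the $j$th unit
vector, and $\rho$ is the spectral radius. The symbol $\|\cdot\|$ denotes
any norm on $\R^n$ and also its induced matrix norm.

Let $\mathcal D$ be the compact set of tuples $D=(D_0,\ldots,D_m)$ of
nonnegative diagonal matrices with sum $I$, and write
\[
A(D)=H_0D_0+H_1D_1+\cdots+H_mD_m .
\]
Let $\mathcal K_j$ be the convex hull of $H_0e_j,\ldots,H_me_j$. The
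matrices $A(D)$ are exactly those whose $j$th column lies in $\mathcal K_j$
for every $j$.

\begin{definition}[\cite{SG}]
For a map $\sigma:\{1,\ldots,n\}\to\{0,\ldots,m\}$, the \emph{column
representative} $R_\sigma$ is the matrix with $j$th column
$H_{\sigma(j)}e_j$. We say that $H$ has the \emph{column W-property} if the
numbers $\det R_\sigma$ are all positive or all negative.
\end{definition}

\section{The equivalent form}

Two nonnegative vectors are orthogonal exactly when their entrywise minimum
is zero. Hence \eqref{eb} and \eqref{ec} together say that
\begin{equation}\label{chain}
\min\{d_i-x_i,\;x_{i+1}\}=0\qquad(0\leq i<m).
\end{equation}
In our notation, the substitution of \cite{LW} is
\begin{equation}\label{sub}
\begin{split}
x_0(y)&=\min\{0,y\},\\
x_i(y)&=\max\{0,\min\{y-s_i,d_i\}\}\qquad(0<i<m),\\
x_m(y)&=\max\{0,y-s_m\}.
\end{split}
\end{equation}

\begin{lemma}\label{param}
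The map $y\mapsto(x_0(y),\ldots,x_m(y))$ is a bijection from $\R^n$ onto
the solution set of \eqref{chain}, and $x_0(y)+\cdots+x_m(y)=y$.
\end{lemma}

\begin{proof}
Everything is entrywise, so let $n=1$. Put $J_0=(-\infty,0]$,
$J_k=(0,d_k]$ for $0<k<m$, and $J_m=(0,\infty)$. The solutions of
\eqref{chain} are the tuples
\begin{equation}\label{list}
(d_0,\ldots,d_{k-1},\,t,\,0,\ldots,0),\qquad 0\leq k\leq m,\quad t\in J_k .
\end{equation}
Indeed, these satisfy \eqref{chain}. Conversely, given a solution, let $k$
be the last index with $x_k>0$, or $k=0$ if there is none. The later
entries vanish. The earlier ones are $d_0,\ldots,d_{k-1}$, because
$x_{i+1}>0$ forces $x_i=d_i$, which is again positive if $i\geq1$.

The tuple \eqref{list} has sum $s_k+t$, and it is the value of \eqref{sub}
at $y=s_k+t$. Since the intervals $s_k+J_k$ partition $\R$, both claims
follow.
\end{proof}

Substituting into \eqref{ea} gives the equivalent form of
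\cite[Proposition 2.1]{LW}.

\begin{proposition}\label{equiv}
Under \eqref{sub}, the solutions of EHLCP$(H,d)$ correspond one-to-one to
the zeros of the residual
\[
r(y)=q+\sum_{i=0}^m H_ix_i(y).
\]
\end{proposition}

\section{The global error bound}

We begin with the linearization. Its statement is the vector form of
\cite[Lemma 3.2]{LW}.

\begin{lemma}\label{secant}
For all $y,z\in\R^n$ there is $D\in\mathcal D$ with
$r(y)-r(z)=A(D)(y-z)$.
\end{lemma}

\begin{proof}
The entry $(x_i(y))_j$ is a nondecreasing function of $(y)_j$ alone, and
$\sum_i x_i(y)=y$. So for each $j$ the numbers
\[
(D_i)_{jj}=\frac{(x_i(y)-x_i(z))_j}{(y-z)_j}\qquad(0\leq i\leq m)
\]
are nonnegative with sum one; if $(y-z)_j=0$, take them all equal to
$1/(m+1)$. Then $x_i(y)-x_i(z)=D_i(y-z)$. Multiply by $H_i$ and add.
\end{proof}

The main theorem is \cite[Theorem 4.1]{LW}, together with the unique
solvability that its statement presupposes.

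\begin{theorem}\label{main}
Suppose that $H$ has the column W-property. Then:
\begin{enumerate}
\item[(1)] $A(D)$ is nonsingular for every $D\in\mathcal D$;
\item[(2)] $r$ has exactly one zero $y^*$, so EHLCP$(H,d)$ has exactly one
solution, and \eqref{bound} holds for all $y\in\R^n$ with
\begin{equation}\label{const}
\underline{\alpha}(H)=\max_{D\in\mathcal D}\|A(D)\|,\qquad
\overline{\alpha}(H)=\max_{D\in\mathcal D}\|A(D)^{-1}\| .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(1) The determinant is linear in each column, so
\begin{equation}\label{det}
\det A(D)=\sum_\sigma p_\sigma\det R_\sigma,\qquad
p_\sigma=\prod_{j=1}^n(D_{\sigma(j)})_{jj}.
\end{equation}
The $p_\sigma$ are nonnegative with sum one, and the $\det R_\sigma$ have
one strict sign. Hence $\det A(D)\neq0$.

(2) By (1) and compactness, the maxima \eqref{const} exist and are
positive. Lemma \ref{secant} gives
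\begin{equation}\label{two}
\underline{\alpha}(H)^{-1}\|r(y)-r(z)\|\leq\|y-z\|
\leq\overline{\alpha}(H)\|r(y)-r(z)\| .
\end{equation}
It suffices to find a zero $y^*$ of $r$, since \eqref{two} with $z=y^*$
then yields both \eqref{bound} and uniqueness.

By \eqref{two} with $z=0$, the continuous function $\|r(y)\|_2$ tends to
infinity with $\|y\|$. Let $y^*$ minimize it, and put $v=r(y^*)$. Fix $j$.
For real $t$, Lemma \ref{secant} gives $r(y^*+te_j)=v+ta_t$ with
$a_t\in\mathcal K_j$, and so
\[
0\leq\|v+ta_t\|_2^2-\|v\|_2^2=2t\,v^Ta_t+t^2\|a_t\|_2^2 .
\]
If $a\mapsto v^Ta$ had no zero on the compact convex set $\mathcal K_j$, it
would have one sign there and be bounded away from zero. A small $t$ of the
opposite sign would then violate this inequality. Thus every $\mathcal K_j$
contains a vector orthogonal to $v$. These $n$ vectors are the columns of
some $A(D)$, so $v^TA(D)=0$, and $v=0$ by (1).
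\end{proof}

\begin{remark}
Solving an equation by minimizing the length of its residual is a classical
step in the proof of the inverse function theorem. Clarke \cite{Clarke}
used it for Lipschitz maps by means of generalized Jacobians. Here the
columns of $A(D)$ can be chosen independently, so varying one coordinate at
a time is enough and no nonsmooth calculus is required.
\end{remark}

The proof of the error bound is now complete. As a supplement, the
expansion \eqref{det} also evaluates the constants. For absolute value
equations, a corresponding reduction to finitely many matrices was obtained
in \cite{ZH} from the Sherman--Morrison formula. Related results on
inverses of interval matrices are due to Rohn \cite{Rohn}.

\begin{proposition}\label{sharp}
If $H$ has the column W-property, then
\[
\underline{\alpha}(H)=\max_\sigma\|R_\sigma\|,\qquad
\overline{\alpha}(H)=\max_\sigma\|R_\sigma^{-1}\| .
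\]
For any fixed $d_1,\ldots,d_{m-1}>0$, each of the inequalities in
\eqref{bound} is an equality for some $q$ and some $y\neq y^*$.
\end{proposition}

\begin{proof}
Since $\sum_iD_i=I$, the expansion \eqref{det} holds for any function that
is affine in each column. Apply it to the entries of a matrix and of its
adjugate. This gives
\[
A(D)=\sum_\sigma p_\sigma R_\sigma,\qquad
A(D)^{-1}=\sum_\sigma\frac{p_\sigma\det R_\sigma}{\det A(D)}\,R_\sigma^{-1}.
\]
Both sums are convex combinations, and each $R_\sigma$ is itself of the
form $A(D)$. The two formulas follow.

Given $\sigma$, the proof of Lemma \ref{param} shows that $r$ is affine
with linear part $R_\sigma$ on a nonempty open box: in coordinate $j$, take
the interior of the interval with index $k=\sigma(j)$. Choose $q$ so that
$r$ vanishes at a point $y^*$ of this box. Then $r(y^*+u)=R_\sigma u$ for
all small $u$. For the left equality, take $\sigma$ maximizing
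$\|R_\sigma\|$ and a small $u\neq0$ with $\|R_\sigma u\|=\|R_\sigma\|\|u\|$.
For the right one, take $\sigma$ maximizing $\|R_\sigma^{-1}\|$ and a small
$u\neq0$ with $\|u\|=\|R_\sigma^{-1}\|\|R_\sigma u\|$.
\end{proof}

\begin{example}[{\cite[Example 5.3]{LW}}]
Let $m=1$, $c\geq1$ and
\[
M=\begin{pmatrix}1&0\\ c&1\end{pmatrix},\qquad
H_1=\begin{pmatrix}1&0\\ c^2&1\end{pmatrix}.
\]
The only column representatives are $M$ and $H_1$, both of determinant one.
By Proposition \ref{sharp}, both constants equal $1+c^2$ in the
$\infty$-norm, and both are attained.
\end{example}

\section{The max-min iterative method}

Method 3.1 of \cite{LW} is the iteration
\begin{equation}\label{iter}
My^{k+1}=M\max\{0,y^k\}-q-\sum_{i=1}^mH_ix_i(y^k).
\end{equation}
Its convergence theorem \cite[Theorem 3.2]{LW} rests on the same lemmas as
the error bound, so it too becomes self-contained. The remaining step is
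that of Li and Wu, and we include it for completeness.

\begin{theorem}
Suppose that $H$ has the column W-property, and put $B_i=I-M^{-1}H_i$. If
\[
\rho\Big(\sum_{i=1}^m|B_i|\Big)<1\qquad\text{or}\qquad
\sum_{i=1}^m\|B_i\|_p<1\ \text{ for some }1\leq p\leq\infty,
\]
then the iterates \eqref{iter} converge to $y^*$ from every $y^0\in\R^n$.
\end{theorem}

\begin{proof}
The matrix $M$ is a column representative, hence nonsingular. As
$\max\{0,y\}=y-x_0(y)$, the iteration reads $y^{k+1}=y^k-M^{-1}r(y^k)$. Put
$u^k=y^k-y^*$. Lemma \ref{secant} gives $D\in\mathcal D$, depending on $k$,
with
\[
u^{k+1}=\big(I-M^{-1}A(D)\big)u^k=\sum_{i=1}^mB_iD_iu^k .
\]
Since $|D_iu^k|\leq|u^k|$, we obtain
\[
|u^k|\leq\Big(\sum_{i=1}^m|B_i|\Big)^k|u^0|,\qquad
\|u^k\|_p\leq\Big(\sum_{i=1}^m\|B_i\|_p\Big)^k\|u^0\|_p .
\]
Either hypothesis therefore gives $u^k\to0$.
\end{proof}

\section{Conclusion}

The global error bound for the EHLCP follows from two facts: the unknowns
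are nondecreasing functions of their sum, and the determinant is linear in
each column. Together with one minimization, these facts also give
existence and uniqueness of the solution. The argument covers every
$m\geq1$ and every norm, and the constants of Li and Wu are the best
possible among those independent of $q$.

\begin{thebibliography}{99}

\bibitem{CX} X. Chen, S. Xiang, Computation of error bounds for P-matrix
linear complementarity problems, Math. Program., 106 (2006) 513--525.

\bibitem{Clarke} F.H. Clarke, On the inverse function theorem, Pacific J.
Math., 64 (1976) 97--102.

\bibitem{Kaneko} I. Kaneko, A linear complementarity problem with an $n$ by
$2n$ ``P''-matrix, Math. Program. Study, 7 (1978) 120--141.

\bibitem{KL} D. Kuhn, R. L\"owen, Piecewise affine bijections of $\R^n$,
and the equation $Sx^+-Tx^-=y$, Linear Algebra Appl., 96 (1987) 109--129.

\bibitem{LW} C.-X. Li, S.-L. Wu, Max-min iterative methods and global error
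bounds for the extended horizontal linear complementarity problem,
arXiv:2509.14491.

\bibitem{MP} R. Mathias, J.-S. Pang, Error bounds for the linear
complementarity problem with a P-matrix, Linear Algebra Appl., 132 (1990)
123--136.

\bibitem{Rohn} J. Rohn, Systems of linear interval equations, Linear
Algebra Appl., 126 (1989) 39--78.

\bibitem{Scholtes} S. Scholtes, Homeomorphism conditions for coherently
oriented piecewise affine mappings, Math. Oper. Res., 21 (1996) 955--978.

\bibitem{SG} R. Sznajder, M.S. Gowda, Generalizations of P$_0$- and
P-properties; extended vertical and horizontal linear complementarity
problems, Linear Algebra Appl., 223/224 (1995) 695--715.

\bibitem{WW} S.-L. Wu, H.-H. Wang, New error bounds for the extended
vertical LCP, arXiv:2202.13036.

\bibitem{YP} P.K. Yadav, K. Palpandi, Generalizations of $R_0$ and SSM
properties; extended horizontal linear complementarity problem,
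arXiv:2301.01479.

\bibitem{ZH} M. Zamani, M. Hlad\'{\i}k, Error bounds and a condition number
for the absolute value equations, arXiv:1912.12904.

\end{thebibliography}
\end{document}
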